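# Diffusion Models Tolerate Private Gradient Normalization: A Nearly Dimension-Free Bias Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training normalizes or clips every per-example gradient. This moves the rest point of training, and for general losses the resulting bias can be a constant fraction of the optimal loss. We show that diffusion models are an exception. Take any bounded data distribution in $\mathbb R^d$ and any denoiser with a well-conditioned Jacobian whose mean update vanishes at every input. If gradients are shrunk by a factor of at most $M$ on average at each input, then the excess score-matching loss and the KL error of the generated law are $\tilde O(\min\{M,d^{1/6}\})$. The loss itself is typically of order $d$. For the excess loss we prove a lower bound $\tilde\Omega(\min\{M,d^{1/8}\})$, so the linear dependence on $M$ is sharp. We also obtain an end-to-end privacy and generation guarantee for last-layer training at every threshold.

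## 1 Introduction

Diffusion models generate data by repeatedly applying a learned denoiser [14]. They can reproduce their training examples [4], so models of sensitive data are trained with differentially private stochastic gradient descent (DP-SGD) [2, 6, 10]. This algorithm rescales each per-example gradient to have bounded norm and then adds Gaussian noise.

The effect of the noise disappears as the sample grows. The effect of the rescaling does not. The sampler needs the posterior mean of the clean data, while rescaled gradients lead to something closer to a posterior median. Huang and Tang [16] analyzed normalized DP-SGD for diffusion training under strong convexity. Their bound has a non-vanishing term that depends on the gradient moments, and for general losses such a term is unavoidable [19]. For denoising these moments grow with the data dimension, so the general theory allows a bias as large as the loss. In experiments, however, small clipping thresholds work well [6].

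We bound this bias for every bounded data distribution. At a single input, the learned denoiser can be far from the posterior mean. Across noise levels, the posteriors form a martingale, and a large bias forces that martingale to move. Its total movement is limited, and so is the total bias.

### 1.1 Our Contributions

Let $d$ be the data dimension, $\kappa$ the condition number of the network Jacobian, and $M$ the average factor by which gradients are shrunk.

- **Upper bound (Theorem 7).** The bias costs $\tilde O(\kappa^6\min\{M,d^{1/6}\})$ nats in total. This holds for normalization and for clipping, at any threshold. The data need no smoothness, symmetry or density.
- **Lower bound (Theorem 8).** With $\kappa=1$, the excess loss can be $\tilde\Omega(\min\{M,d^{1/8}\})$.
- **Private training (Theorem 10).** For a linear readout trained on $n$ samples, we bound the KL error of the generated law under $(\epsilon,\delta)$-privacy.

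Table 1 summarizes the first two results. Appendix A discusses earlier work and the origin of the tools.

| range of $M$ | $M\le d^{1/8}$ | $d^{1/8}<M\le d^{1/6}$ | $M>d^{1/6}$ |
|---|---|---|---|
| upper bound | $M$ | $M$ | $d^{1/6}$ |
| lower bound | $M$ | $d^{1/8}$ | $d^{1/8}$ |

Table 1: Worst-case excess loss, up to logarithms, for $\kappa=O(1)$ and $M$ above a universal constant.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B(a,s)$ for an open ball, and $\nu(f)=\int f\,d\nu$. The letters $c,C$ denote positive universal constants.

### 2.1 Denoising Diffusion Probabilistic Models

We index noise levels by the signal-to-noise ratio $t\in[0,T]$, which is $\bar\alpha/(1-\bar\alpha)$ in the notation of [14]. Up to scaling, the noisy data are

$$Y_t=tX+W_t,$$

where $X\sim\mu$ and $W$ is an independent Brownian motion in $\mathbb R^d$ [21]. The law of $X$ given $\mathcal F_t=\sigma(Y_s:s\le t)$ is

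$$\mu_t(dx)\propto e^{\langle x,Y_t\rangle-t|x|^2/2}\mu(dx).$$

Let $m_t$ and $\Sigma_t$ be its mean and covariance.

A *denoiser* is a measurable map $D(t,y)$ with at most linear growth in $y$, uniformly in $t$. Its likelihood-weighted training loss is $\frac12\int_0^T\mathbb E|D(t,Y_t)-X|^2dt$. The excess over the global optimum is

$$\mathcal E(D)=\frac12\int_0^T\mathbb E|D(t,Y_t)-m_t|^2\,dt.$$

The sampler solves $d\hat Y_t=D(t,\hat Y_t)dt+dW_t$ from $\hat Y_0=0$. Let $Q_D$ be the law of its output $\hat Y_T/T$, and let $P=\mu*\mathcal N(0,I/T)$ be the target. Girsanov's theorem gives [23]

$$\mathrm{KL}(P\,\|\,Q_D)\le\mathcal E(D).\tag{1}$$

### 2.2 Differential Privacy and Algorithms

An algorithm is $(\epsilon,\delta)$-differentially private if replacing one record changes the probability of any output event from $p$ to at most $e^\epsilon p+\delta$ [7].

**Definition 1** (Private SGD with singleton batch)**.** *Fix a threshold $r>0$. Let $\varphi(u)=r+u$ (normalization, or DP-NSGD [25]) or $\varphi(u)=\max\{r,u\}$ (clipping [2]). Each step computes the gradient $g$ on a uniformly chosen record and updates*

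$$\theta\leftarrow\theta-\eta\Big(\frac{g}{\varphi(|g|)}+z\Big),\qquad z\sim\mathcal N(0,\sigma^2I).$$

Both choices of $\varphi$ are nondecreasing and $1$-Lipschitz, and they satisfy

$$\max\{r,u\}\le\varphi(u)\le r+u,\qquad\varphi(\lambda u)\le\lambda\varphi(u)\quad(\lambda\ge1).\tag{2}$$

In particular, $u/\varphi(u)$ is nondecreasing. The function

$$\rho(z)=\int_0^{|z|}\frac{u}{\varphi(u)}\,du$$

is therefore convex and $1$-Lipschitz. Its gradient $z/\varphi(|z|)$ is $(1/r)$-Lipschitz.

**Lemma 2** (Privacy and risk guarantee [3])**.** *Consider convex $1$-Lipschitz losses on a ball of radius $B$ in $\mathbb R^q$. Let $\epsilon\le1$ and $\delta\le n^{-2}$. Run $n^2$ steps of projected noisy SGD with singleton batches on $n$ records, and average the iterates. For a suitable $\sigma^2\asymp\log(1/\delta)/\epsilon^2$ and constant step size, the output is $(\epsilon,\delta)$-differentially private. For i.i.d. records, its expected excess population risk is at most*

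$$CB\Big(\frac1{\sqrt n}+\frac{\sqrt{q\log(1/\delta)}}{n\epsilon}\Big).$$

## 3 Main Result

**Assumption 3** (Bounded data)**.** *We have $|X|\le R$ almost surely, where $R^2T\ge2$.*

The radius enters the bounds only through $L=\log(2dR^2T)$.

Fix an input $(t,y)$ and write $a=D_\theta(t,y)$. The gradient on a clean example $x$ is $\mathcal J^\top(a-x)$, where $\mathcal J$ is the Jacobian $\partial_\theta D_\theta(t,y)$ multiplied by the loss weight. Its norm is $|A(x-a)|$, with $A=(\mathcal J\mathcal J^\top)^{1/2}$.

**Assumption 4** (Full-rank Jacobian)**.** *The $d\times d$ matrix $A$ is positive definite. Its condition number is denoted by $\kappa$.*

The matrix $A$ may depend arbitrarily on the input and the parameters. Last-layer training has $\kappa=1$, as does the infinite-width limit of a fully connected network [17].

**Definition 5** (Shrinkage, drift and equilibrium)**.** *At a given input, let $w(x)=r/\varphi(|A(x-a)|)\in(0,1]$. The shrinkage and the drift are*

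$$M=\frac1{\mu_t(w)},\qquad G=\mu_t(1/w)\,\big|\mu_t\big(w\cdot(x-a)\big)\big|.$$

*A denoiser is an equilibrium if $G=0$ at every input.*

Given the input, the mean update in Definition 1 is a positive multiple of $\mathcal J^\top\mu_t(w\cdot(x-a))$. Thus $G$ measures the error that training still acts on. Without rescaling, $G$ equals $|a-m_t|$ and the only equilibrium is the exact denoiser. With rescaling, an equilibrium is biased.

**Lemma 6** (Main Bias Lemma)**.** *Under Assumption 3, there is a nonnegative process $\Gamma_t$, constructed from $(\mu,R,T)$ and $Y$ alone, with $\mathbb E\int_0^T\Gamma_t\,dt\le CL^5$ and the following property. Almost surely, simultaneously for all $t\le T$, $a\in\mathbb R^d$, $A\succ0$ and $r>0$,*

$$|a-m_t|^2\le CG^2+\kappa^6\min\{M,d^{1/6}\}\,\Gamma_t.$$

Since one process works for all $a$, $A$ and $r$, the lemma applies to whatever network training produces.

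**Theorem 7** (Main Result)**.** *Under Assumptions 3 and 4, suppose that $\kappa\le\bar\kappa$ and $M\le\bar M$ at every input, where $\bar M=\infty$ is allowed. Put $K=C\bar\kappa^6L^5\min\{\bar M,d^{1/6}\}$. Then every denoiser satisfies*

$$\mathrm{KL}(P\,\|\,Q_D)\le\mathcal E(D)\le C\int_0^T\mathbb E\,G(t,Y_t)^2\,dt+K.\tag{3}$$

*If $D$ is an equilibrium, then $\mathcal E(D)\le K$, and every event $S$ satisfies $Q_D(S)\ge(P(S)/6)^{4K}$.*

Suppose that $\bar\kappa$ is bounded and $R^2T$ is polynomial in $d$. Shrinking gradients by a constant factor then costs only polylogarithmically many nats. Even as $r\to0$, the cost per coordinate is $\tilde O(d^{-5/6})$.

**Theorem 8** (Lower bound)**.** *Let $N\ge C$ be an integer, $d\ge CN^8\log^2N$, $T=3$ and $A=\sqrt t\,I$. There are a finitely supported $\mu$ with $|X|\le\sqrt d$ and a number $r_0\ge N$ such that, for both rules and all $r\le r_0$, every equilibrium has*

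$$\mathcal E(D)\ge cN.$$

*When $r=r_0$, every equilibrium also has $M\le CN$ at every input.*

Hence the factor $\bar M$ in (3) is needed up to $\bar M\asymp d^{1/8}/\log^{1/4}d$. The next result describes what remains true without control of $\kappa$.

**Proposition 9** (Arbitrary conditioning)**.** *Under Assumptions 3 and 4, an equilibrium with $M\le\bar M$ satisfies $\mathcal E(D)\le C\bar M\sqrt d\,L$, whatever $\kappa$ is. If neither $\kappa$ nor $M$ is restricted, then $\mathcal E(D)\ge cd$ is possible with $R=\sqrt d$ and $T=2$.*

We now turn to finite samples. Consider noise predictors

$$e_\theta(t,y)=e_0(t,y)+\theta\,\Phi(t,y),\qquad\theta\in\mathbb R^{d\times k},\quad\|\theta\|_F\le B.$$

Here $e_0$ and $\Phi$ are public, with $|e_0|\le\sqrt d$ and $|\Phi|=1$. The associated denoiser is $D_\theta=y/t-e_\theta/\sqrt t$ for $t\ge R^{-2}$, and zero before that time.

Attach to each sample $X_i\sim\mu$ an independent time $t_i$, log-uniform on $[R^{-2},T]$, and an independent $\zeta_i\sim\mathcal N(0,I)$. Its loss is $\frac12|e_\theta(t_i,t_iX_i+\sqrt{t_i}\zeta_i)-\zeta_i|^2$.

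**Theorem 10** (End-to-end guarantee)**.** *Under Assumption 3, run Definition 1 with any $r>0$ and with the projection, averaging and parameters of Lemma 2. Put $H=r+\sqrt d+B$ and $K_0=L^5\min\{H/r,d^{1/6}\}$. The output $\hat\theta$ is $(\epsilon,\delta)$-differentially private, and*

$$\mathbb E\,\mathrm{KL}(P\,\|\,Q_{D_{\hat\theta}})\le CLHB\Big(\frac1{\sqrt n}+\frac{\sqrt{dk\log(1/\delta)}}{n\epsilon}\Big)+\frac{CH}r\Big(\inf_\theta\mathcal E(D_\theta)+K_0\Big).$$

*If some $D_\theta$ is an equilibrium on $[R^{-2},T]$, the second term can be replaced by $CK_0$.*

For example, suppose that $B=O(\sqrt d)$ and that the class contains the exact denoiser on $[R^{-2},T]$. As $n\to\infty$, the remaining error is $O(L^5)$ when $r$ is any fixed fraction of $\sqrt d$. It is $\tilde O(d^{2/3})$ for every $r\ge1$. All proofs are in Appendix B.

## 4 Conclusion

For well-conditioned diffusion models, the bias of per-example rescaling is nearly dimension-free at a fixed shrinkage, and it is negligible per coordinate at every threshold.

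Several questions remain. The threshold-free exponent lies between $1/8$ and $1/6$, and we have not determined it. The lower bound concerns the training loss and does not give a matching bound on the KL error of the output. We treat continuous-time sampling and one noise draw per gradient, which excludes the noise multiplicity of [6]. For nonconvex networks, (3) reduces the generation error to the drift $G$, but we do not prove that training makes $G$ small. The powers of $\kappa$ and $L$ are not optimized.

# A Literature Review

Private diffusion models were developed empirically in [6, 10]. Huang and Tang [16], whose work is our starting point, bound the limiting training loss of DP-NSGD by coupling it with SGD. Their dimension parameter counts weights, while ours counts data coordinates. Gao et al. [9] obtain nearly minimax private score and distribution estimators for smooth densities. They use splines and the exponential mechanism, so gradient rescaling does not arise.

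For general objectives, clipping bias is controlled by gradient symmetry in [5] and by gradient variance in [19], which also proves matching lower bounds. Normalization is analyzed in [25]. The identification of clipping with a Huber-type loss for generalized linear models appears in [22], and Theorem 10 uses its vector form. Robust losses for diffusion and flow models are studied in [18, 12] as a defense against corrupted data. Minsker and Strawn [20] compare the mean and the geometric median of a fixed distribution under regularity assumptions. To our knowledge, no earlier result gives a bias sublinear in $d$ for arbitrary bounded data.

The posterior process is Eldan's stochastic localization [8, 13, 21]. Bounding accumulated covariances by an entropy is an idea from that literature. The use of von Neumann entropy against adaptively chosen quadratic measurements comes from matrix and quantum online learning [24, 1]. Lemma 16 is a standard random coding and soft covering argument [11, 15]. We add a localized version of the entropy bound, a bound on how long small clusters of posterior mass persist, and a nested-code construction for the lower bound.

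# B Detailed Proofs

## B.1 Proof of Lemma 6

Write $\mathrm{Cov}_t(f)=\mu_t((x-m_t)f)\in\mathbb R^d$. We use the following standard facts [13, 21]. The process $\beta_t=Y_t-\int_0^tm_s\,ds$ is an $\mathcal F_t$-Brownian motion, and for bounded $f$,

$$d\mu_t(f)=\langle\mathrm{Cov}_t(f),d\beta_t\rangle.\tag{4}$$

Each $\mu_t$ is equivalent to $\mu$, and $t\mapsto\mu_t$ is continuous in total variation. Given $\mathcal F_\sigma$ at a finite stopping time $\sigma$, the process restarts with prior $\mu_\sigma$. Finally, $dm_t=\Sigma_t\,d\beta_t$ implies

$$\mathbb E\Big[\int_\sigma^\infty\operatorname{tr}\Sigma_t^2\,dt\,\Big|\,\mathcal F_\sigma\Big]\le\operatorname{tr}\Sigma_\sigma.\tag{5}$$

At an equilibrium, $a-m_t=\mathrm{Cov}_t(w)/\mu_t(w)$. We split $w$ according to the distance from $a$. Lemmas 11–13 handle the distances that carry enough posterior mass. Lemma 14 handles the small mass close to $a$.

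**Lemma 11.** *Let $\psi$ be a measurable map from a set $\mathcal C$ to the unit sphere of $\mathbb R^n$, and let $q=\mu(\mathcal C)$. There is a process $I_t\ge0$ with $\mathbb E\int_0^TI_t\,dt\le2q\log(n/q)$ such that, for all $t$ and all symmetric matrices $O$,*

$$|\mathrm{Cov}_t(1_{\mathcal C}\,\psi^\top O\psi)|^2\le I_t\,\mu_t(1_{\mathcal C}\,\psi^\top O^2\psi).$$

*Proof.* We may assume $q>0$. Let $\Pi_t=\mu_t(1_{\mathcal C}\psi\psi^\top)$. Its range is constant, since $\mu_t$ is equivalent to $\mu$. By (4), $d\Pi_t=\sum_iN_i\,d\beta^i_t$ for symmetric matrices $N_i$ supported on that range. In an eigenbasis of the range, with eigenvalues $\lambda_j>0$, set

$$I_t=\sum_{i,j,k}(N_i)_{jk}^2\,\frac{\log\lambda_j-\log\lambda_k}{\lambda_j-\lambda_k}.$$

The quotient is read as $1/\lambda_j$ when the eigenvalues agree.

For each $i$, the sum over $j,k$ is the Hessian of $\operatorname{tr}\Pi\log\Pi$ in direction $N_i$. By Itô's formula, $-\operatorname{tr}\Pi_t\log\Pi_t+\frac12\int_0^tI_s\,ds$ is a nonnegative local martingale. Its initial value is at most $q\log(n/q)$, which gives the integral bound.

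The quotient is at least $2/(\lambda_j+\lambda_k)$. Cauchy–Schwarz therefore gives

$$\sum_i(\operatorname{tr}ON_i)^2\le I_t\sum_{j,k}O_{jk}^2\frac{\lambda_j+\lambda_k}2\le I_t\operatorname{tr}(\Pi_tO^2),$$

which is the second claim. □

**Lemma 12.** *Let $s>0$ and $0<p\le1/2$. There are stopping times $\sigma_1\le\sigma_2\le\cdots$ with values in $[0,T]\cup\{\infty\}$, and $\mathcal F_{\sigma_i}$-measurable points $z_i$ with $|z_i|\le R+s$, such that:*

1. *$\mathbb E\,\#\{i:\sigma_i\le T\}\le2/p$;*
2. *whenever $t\le T$ and $\mu_t(\mathbb B(a,s))\ge p$, some $i$ has $\sigma_i\le t$ and $|a-z_i|\le2s$.*

*Proof.* Put $\sigma_0=0$. For $t\ge\sigma_{i-1}$, define the continuous adapted process

$$g_i(t)=\sup\{\mu_t(\mathbb B(z,s)):z\in\mathbb Q^d,\ |z-z_j|>2s\text{ for all }j<i\}.$$

Let $\sigma_i$ be the first time in $[\sigma_{i-1},T]$ at which $g_i\ge p$. Let $z_i$ be the first admissible rational point whose ball then has mass greater than $p/2$. The chosen balls are disjoint, so

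$$1\ge\sum_i\mathbb P(\sigma_i\le T,\ X\in\mathbb B(z_i,s))\ge\frac p2\sum_i\mathbb P(\sigma_i\le T).$$

For the second claim, take the first $i$ with $\sigma_i>t$, so that $g_i(t)<p$. Suppose $|a-z_j|>2s$ for all $j<i$. Approximating $a$ by rational points and using Fatou's lemma gives $g_i(t)\ge\mu_t(\mathbb B(a,s))\ge p$, a contradiction. □

**Lemma 13.** *Let $s>0$ and $1/(2d)\le p\le1/2$. There is a process $\Theta_t^{s,p}\ge0$ with $\mathbb E\int_0^T\Theta_t^{s,p}dt\le CL^3$ and the following property. Let $f(x)=g(|A(x-a)|^2/s^2)$, where $\|A\|\le1$, $|g|\le1$ and $g$ is $1$-Lipschitz. If $\mu_t(\mathbb B(a,s))\ge p$ and $f$ vanishes $\mu$-almost everywhere outside $\mathbb B(a,s)$, then*

$$|\mathrm{Cov}_t(f)|^2\le\Theta_t^{s,p}\,\mu_t(\mathbb B(a,7s)).$$

*Proof.* We first construct the process. Take $(\sigma_i,z_i)$ from Lemma 12. For $\sigma_i\le T$, define the disjoint cells

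$$\mathcal C_i=\mathbb B(z_i,3s)\setminus\bigcup_{j<i}\mathbb B(z_j,3s).$$

For $x\in\mathcal C_i$, put $v=(x-z_i)/(3s)$ and define the unit vector

$$\psi_i(x)=2^{-1/2}\big(1,v,\sqrt{1-|v|^2}\big)\in\mathbb R^{d+2}.$$

Let $l_*=\lceil\log_2(R^2T)\rceil$. For $0\le l\le l_*$, apply Lemma 11 from time $\sigma_i$ to $\mathcal C_i$ and $\psi_i^{\otimes2^l}$. Call the resulting process $I^{i,l}_t$, and set it to zero before $\sigma_i$. Define

$$\Theta_t^{s,p}=C\Big((l_*+1)\sum_{i,l}2^{-l}I_t^{i,l}+\frac1T\Big).$$

Let $q_i=\mu_{\sigma_i}(\mathcal C_i)$. Disjointness gives $\mathbb E\sum_iq_i\le1$. Since $q\log(1/q)\le q\log(1/p)+p$, Lemmas 11 and 12 yield

$$\mathbb E\int_0^T\sum_iI_t^{i,l}\,dt\le2\big(2^l\log(d+2)+\log(1/p)+2\big).$$

Summing over $l$ proves the integral bound.

Now fix $t$ and $f$. Call $i$ *relevant* if $\sigma_i\le t$ and $\mathcal C_i$ meets $\mathbb B(a,s)$. By Lemma 12, the relevant cells cover $\mathbb B(a,s)$. Each has $|z_i-a|<4s$ and lies in $\mathbb B(a,7s)$. On a relevant cell,

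$$\frac{x-a}s=\sqrt2\,\Big[\frac{z_i-a}s,\ 3I,\ 0\Big]\psi_i(x).$$

Hence $|A(x-a)|^2/s^2=\psi_i^\top K_i\psi_i$ for a matrix $0\preceq K_i\preceq50I$.

Let $(k_j,u_j)$ be the eigenpairs of $K_i$. For fixed $x$, draw independent variables that equal $k_j$ with probability $\langle u_j,\psi_i(x)\rangle^2$. Let $\xi_l$ be the average of the first $2^l$ draws. It has mean $\psi_i^\top K_i\psi_i$ and variance at most $C2^{-l}$. Put $h_0=g(\xi_0)$ and $h_l=g(\xi_l)-g(\xi_{l-1})$. With $\mathsf E_x$ denoting expectation over these draws,

$$\mathsf E_xh_l^2\le C2^{-l},\qquad\Big|f(x)-\sum_{l\le l_*}\mathsf E_xh_l\Big|\le C2^{-l_*/2}.$$

Let $O$ be diagonal in the product basis of the $u_j$, with entries equal to the corresponding values of $h_l$. This matrix does not depend on $x$. The quadratic forms of $O$ and $O^2$ at $\psi_i(x)^{\otimes2^l}$ are $\mathsf E_xh_l$ and $\mathsf E_xh_l^2$. Lemma 11 thus gives

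$$|\mathrm{Cov}_t(f)|\le C\sum_{i\text{ relevant}}\sum_{l\le l_*}\big(2^{-l}I_t^{i,l}\mu_t(\mathcal C_i)\big)^{1/2}+CR\,2^{-l_*/2}\mu_t(\mathbb B(a,7s)).$$

Cauchy–Schwarz and $R^22^{-l_*}\le1/T$ complete the proof. □

**Lemma 14.** *Let $T^{-1/2}\le S\le8R$ and $0<p\le1/2$. There is a process $\Xi_t^{S,p}\ge0$ with $\mathbb E\int_0^T\Xi_t^{S,p}dt\le C(1+p^2L\sqrt d)$ such that*

$$S^2\min\{p,\mu_t(\mathbb B(a,S/4))\}^2\le\Xi_t^{S,p}$$

*whenever $\mu_t(\mathbb B(a,S))\ge1/2>\mu_t(\mathbb B(a,S/2))$.*

*Proof.* Apply Lemma 12 with radius $S$ and mass $1/2$. It produces at most four pairs $(\sigma,z)$ in expectation. It suffices to construct one process for each pair, valid for $t\ge\sigma$ and $|a-z|\le2S$, whose integral obeys the bound conditionally on $\mathcal F_\sigma$. We then add these processes.

We first show that the posterior quickly concentrates on a thin shell around $z$. Put $\tau=C_1L\sqrt d/S^2$ and $U(x)=|x-z|^2/S^2$. With $\xi=(W_{\sigma+\tau}-W_\sigma)/\sqrt\tau$, define

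$$\hat U=\frac{|Y_{\sigma+\tau}-Y_\sigma-\tau z|^2-\tau d}{\tau^2S^2}=U(X)+\frac{2\langle X-z,\xi\rangle}{\sqrt\tau S^2}+\frac{|\xi|^2-d}{\tau S^2}.$$

Given $\mathcal F_\sigma$ and $X$, the vector $\xi$ is standard Gaussian. Let

$$\mathcal H=\{x:|\hat U-U(x)|\le(1+U(x))/400\}.$$

For a large universal $C_1$, Gaussian and chi-square tail bounds give $\mathbb P(X\notin\mathcal H\mid\mathcal F_\sigma)\le1/(R^2T)$. For $t\ge\sigma+\tau$, the mass $\eta_t=\mu_t(\mathcal H^c)$ therefore has conditional mean at most $1/(R^2T)$.

Fix $t\ge\sigma+\tau$ and $a$ as in the statement. Put $q=\mu_t(\mathbb B(a,S/4))<1/2$, and suppose $q>2\eta_t$. Then

$$E_1=\mathcal H\cap\mathbb B(a,S/4),\qquad E_2=\mathcal H\setminus\mathbb B(a,S/2)$$

have masses at least $q/2$ and $1/4$. Points of $E_1$ have $U\le(9/4)^2$, so $\hat U\le6$. Whenever $\hat U\le6$, the function $U$ is at most $7$ on $\mathcal H$ and varies there by at most $1/16$. For $x\in E_1$ and $x'\in E_2$, it follows that

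$$2\langle x'-x,z-a\rangle=|x'-a|^2-|x-a|^2-S^2\big(U(x')-U(x)\big)\ge S^2/8.$$

The two sets are thus separated by $S/32$ in direction $z-a$, which gives $\|\Sigma_t\|\ge cqS^2$. Including the case $q\le2\eta_t$, we obtain

$$S^2q^2\le CS^{-2}1_{\{\hat U\le6\}}\operatorname{tr}\Sigma_t^2+4S^2\eta_t.\tag{6}$$

Take the process to be $p^2S^2$ on $[\sigma,\sigma+\tau)$ and the right side of (6) afterwards. The first interval contributes at most $C_1p^2L\sqrt d$. On $\{\hat U\le6\}$,

$$\operatorname{tr}\Sigma_{\sigma+\tau}\le\mu_{\sigma+\tau}(|x-z|^2)\le7S^2+100R^2\eta_{\sigma+\tau}.$$

By (5) and $T^{-1}\le S^2\le64R^2$, both terms in (6) have conditional expected integral at most $C$. □

We now prove Lemma 6. Dividing $A$ and $r$ by the same number leaves $w$ unchanged, so assume $I\preceq A\preceq\kappa I$. Put

$$u=|A(x-a)|,\qquad v=1/\varphi(u),\qquad h=\mu_t(v\cdot(x-a)).$$

Then $|h|\le1$ and $G=\mu_t(\varphi(u))|h|\ge|h|/\mu_t(v)$. If $|a|>2R$, this gives $G\ge|a|-R\ge|a-m_t|/3$, and we are done. Assume from now on that $|a|\le2R$.

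Let $\mathcal S=\{2^jT^{-1/2}:j\ge0\}\cap(0,8R)$, a set of at most $CL$ scales. Its largest element $b_*$ satisfies $\mu(\mathbb B(a,b_*))=1$. Fix $p\in[1/(2d),1/2]$. Let $s\le S$ be the smallest scales at which the ball around $a$ has $\mu_t$-mass at least $p$ and at least $1/2$, respectively. Define

$$v_b=1/\varphi(\max\{u,b/4\}),\qquad Z=\mu_t(v_s).$$

Splitting $v=v_s+(v-v_s)$ in the definition of $h$ gives

$$m_t-a=\frac hZ-\frac{\mathrm{Cov}_t(v_s)}Z-\frac{\mu_t((v-v_s)(x-a))}Z=:\mathrm I-\mathrm{II}-\mathrm{III}.\tag{7}$$

**Term I.** Jensen's inequality gives $1/Z\le\mu_t(\varphi(u))+s/4$. If $s>T^{-1/2}$, then $\mu_t(\mathbb B(a,s/2))<1/2$, so $s/4\le\mu_t(u)$. In all cases,

$$|\mathrm I|\le2G+T^{-1/2}.$$

**Term II.** Write $v_s=\sum_{b\in\mathcal S,\,b\ge s}f_b$, where $f_b=v_b-v_{2b}$ for $b<b_*$ and $f_{b_*}=v_{b_*}$. Each $f_b$ vanishes $\mu$-almost everywhere outside $\mathbb B(a,b)$ and is bounded by $1/\varphi(b/4)$. As a function of $u^2$, it is Lipschitz with constant $8/(b^2\varphi(b/4))$. Lemma 13, applied with the matrix $A/\kappa$, gives

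$$|\mathrm{Cov}_t(f_b)|^2\le\frac{64\kappa^4\,\Theta_t^{b,p}P_b}{\varphi(b/4)^2},\qquad P_b=\mu_t(\mathbb B(a,7b))\ge p.$$

We have two lower bounds on the normalizer:

$$\varphi(b/4)Z\ge\frac{P_b}{28\kappa},\qquad\varphi(b/4)Z\ge\frac1M.$$

The first follows from $Z\ge P_b/\varphi(7\kappa b)$ and (2). The second follows from the pointwise bound $\varphi(s/4)v_s\ge w$. Together they give $|\mathrm{Cov}_t(f_b)|^2/Z^2\le C\kappa^6\min\{M,1/p\}\Theta_t^{b,p}$. Hence

$$|\mathrm{II}|^2\le C\kappa^6\min\{M,1/p\}\,L\sum_{b\in\mathcal S}\Theta_t^{b,p}.$$

**Term III.** Let $q=\mu_t(\mathbb B(a,s/4))$. Since $0\le v-v_s\le v1_{\{u<s/4\}}$,

$$|\mathrm{III}|\le\frac qZ\cdot\frac{s/4}{\varphi(s/4)}.$$

If $s=T^{-1/2}$, the bound $Z\ge q/(\kappa\varphi(s/4))$ gives $|\mathrm{III}|\le\kappa T^{-1/2}$.

Otherwise $q\le\min\{p,\mu_t(\mathbb B(a,S/4))\}$, and Lemma 14 applies at scale $S$. We have $Z\ge1/(2\kappa\varphi(S))$, and $u/\varphi(u)$ is nondecreasing. Hence $|\mathrm{III}|^2\le4\kappa^2S^2q^2\le4\kappa^2\Xi_t^{S,p}$.

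**Choice of $p$.** Use $p_1=d^{-1/4}/2$ when $M\le d^{1/6}$, and $p_2=d^{-1/6}/2$ otherwise. Since $M\ge1$, the three estimates prove the stated inequality with

$$\Gamma_t=\frac CT+C\sum_{b\in\mathcal S}\Big(L\Theta_t^{b,p_1}+L\Theta_t^{b,p_2}+\Xi_t^{b,p_1}+d^{-1/6}\Xi_t^{b,p_2}\Big).$$

As $p_1^2\sqrt d\le1$ and $p_2^2\sqrt d\le d^{1/6}$, Lemmas 13 and 14 give $\mathbb E\int_0^T\Gamma_t\,dt\le CL^5$. □

## B.2 Proof of Theorem 7

Integrating Lemma 6 and using (1) proves (3).

Let $D$ be an equilibrium. Its values are weighted means of the data, so $|D|\le R$. Put $V=\int_0^T|D-m_t|^2dt$, and take the constant in $K$ large enough that $K\ge1$. Applying Lemma 6 to the prior $\mu_s$ shows that

$$\mathbb E\Big[\int_s^T|D-m_t|^2dt\,\Big|\,\mathcal F_s\Big]\le K\qquad(s\le T).$$

Expand $V^j$ as an integral over ordered times and condition successively. This is Khasminskii's argument, and it gives $\mathbb EV^j\le j!K^j$. Hence $\mathbb Ee^{V/(2K)}\le2$.

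Under the law of $Y$, its log-density with respect to the law of $\hat Y$ is $N+V/2$, where $N=\int_0^T\langle m_t-D,d\beta_t\rangle$. Let $\alpha=P(S)>0$ and $x=2K\log(6/\alpha)$. Then

$$\mathbb P(V>x)\le\alpha/3,\qquad\mathbb P(N>x,\ V\le x)\le e^{-x/2}\le\alpha/6.$$

With probability at least $\alpha/2$, the output lies in $S$ and the log-density is at most $3x/2$. Therefore $Q_D(S)\ge(\alpha/2)e^{-3x/2}\ge(\alpha/6)^{4K}$. □

## B.3 Proof of Theorem 8

We arrange that, in each of about $N/2$ time windows, the posterior contains a small atom near its mean. The equilibrium stays near the atom while the mean moves away.

**Lemma 15.** *Let $\nu$ be a finite measure with $\nu(\nabla\rho(x-a))=0$. For any $x_0$,*

$$\nu(\{x_0\})\,\frac{|a-x_0|}{r+|a-x_0|}\le\big|\nu(\nabla\rho(x-x_0))\big|.$$

*Proof.* By convexity, $\langle\nabla\rho(x-x_0)-\nabla\rho(x-a),a-x_0\rangle\ge0$ for all $x$. At $x=x_0$ it equals $|a-x_0|^2/\varphi(|a-x_0|)$. Integrate and use (2). □

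**Construction.** Fix a small universal $\iota>0$. For constants $C_2,C_3$ chosen below, set

$$\gamma=\frac1{4N},\qquad E_-=C_2N^2\log N,\qquad E_+=10^4NE_-,\qquad k=\lceil C_3NE_+^2\rceil.$$

Use $2N-1$ orthogonal blocks of dimension $k$. Block $i$ has critical time $t_i=1+2i\gamma$. Its energy $E_i$ is $E_+$ for odd $i$ and $E_-$ for even $i$. Its codebook consists of $K_i=\lceil e^{t_iE_i/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{E_i}$.

Draw a label $J$ uniformly from $\{1,\dots,N\}$. Each block $i\le2J-1$ is *present*: $X^i$ is an independent uniform codeword. All other coordinates of $X$ are zero. This uses at most $CN^8\log^2N$ coordinates, and $|X|^2\le2NE_+\le d$.

Set $r_0=\sqrt{E_-}$. An equilibrium lies in the convex hull of the data. For $r=r_0$, it follows that $M\le1+2\sqrt{6NE_+}/r_0\le CN$.

Until the last step, probabilities include the random codebooks, which are known to the observer. The likelihood ratio of presence against absence in block $i$, and the posterior mean of the block given presence, are

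$$Z_t^i=\frac1{K_i}\sum_{x\in\text{codebook }i}e^{\langle x,Y_t^i\rangle-tE_i/2},\qquad m_t^i=\nabla_y\log Z_t^i.$$

When the block is present, $\log Z_t^i$ is a martingale with quadratic variation $\int_0^t|m_s^i|^2ds$, plus half of that variation.

**Lemma 16.** *The constants $C_2,C_3$ can be chosen so that, for large $N$:*

1. *$\sum_i\mathbb E[\log Z^i_{t_i-\gamma}\mid\text{block }i\text{ present}]\le\iota^2$.*
2. *$X^i$ can be recovered from $Y^i_{t_i+\gamma}$ with error probability at most $N^{-4}$. If the block is present, then $Z^i_{t_i+\gamma}\ge2$ with probability at least $1-N^{-4}$.*

*Proof.* Write $E=E_i$. Let $\bar Z_t$ be the likelihood ratio for a uniform point on the whole sphere. For independent uniform unit vectors in $\mathbb R^k$, $\mathbb Ee^{\lambda\langle u,u'\rangle}\le e^{\lambda^2/(2k)}$. When the block is present, this gives $\mathbb E\bar Z_t\le e^{t^2E^2/(2k)}$. We also have $\mathbb E\bar Z_t^{-1}=1$.

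At $t=t_i-\gamma\le2$, let $z$ be the contribution of the true codeword to $Z_t^i$. Then $\log z$ is Gaussian, with mean at most $-\gamma E/2$ and variance at most $2E$. Jensen's inequality over the other codewords gives

$$\mathbb E\log Z_t^i\le\mathbb E\log\bar Z_t+\mathbb E\log(1+z/\bar Z_t).$$

The first term is at most $2E^2/k$. For the second, use $\log(1+x)\le x^\alpha/\alpha$ with $\alpha=\gamma/8$, followed by Cauchy–Schwarz. It is at most

$$\alpha^{-1}(\mathbb Ez^{2\alpha})^{1/2}\le(8/\gamma)e^{-\gamma^2E/32}.$$

Since $\gamma^2E\ge C_2\log N/16$, the first claim follows for large $C_2,C_3$.

At $t=t_i+\gamma\le3$, accept a codeword $x$ if

$$\langle x,Y^i_t\rangle-tE/2>t_iE/2+\gamma E/4.$$

Return an accepted codeword, or zero if there is none. A true codeword is missed with probability at most $e^{-\gamma^2E/96}$. By Markov's inequality, a false one is accepted with probability at most $2e^{-\gamma E/4}\mathbb E\bar Z_t\le4e^{-\gamma E/4}$, whether or not the block is present. Acceptance of the true codeword also implies $Z_t^i\ge2$. □

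**One window.** Fix $j\le N/2$ and condition on $J>j$, an event of probability at least $1/2$. Let $\mathcal I_j=[t_{2j}-\gamma,t_{2j}+\gamma]$. Call the blocks $i<2j$ *past* and the blocks $i>2j$ *future*. Let $x_0$ agree with $X$ on the past blocks and vanish elsewhere. It is a support point with label $j$.

Write $Z_t=Z_t^{2j}$, $n_t=m_t^{2j}$ and $F_t^2=\sum_{i>2j}|m_t^i|^2$. For each label $l>j$, put

$$\Lambda_t^l=\prod_{2j<i\le2l-1}Z_t^i,\qquad d_l=\sqrt{(l-j)(E_++E_-)}.$$

Let $\Lambda_t$ be the uniform average of the $\Lambda_t^l$. Let $\tilde\Lambda_t$ be their average with weights proportional to $1/d_l$. Let $\sigma$ be the first exit time of $Z_t$ from $(1/2,2)$.

We claim that the following hold together with probability at least $1/2$:

- (a) Throughout $\mathcal I_j$, the points that disagree with $x_0$ on the past have posterior mass at most $N^{-2}$.
- (b) Throughout $\mathcal I_j$, both $\Lambda_t$ and $\tilde\Lambda_t$ lie in $[1/2,3/2]$. Moreover, $\int_{\mathcal I_j}F_t^2\,dt\le\iota$.
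- (c) $\int_{\mathcal I_j\cap[0,\sigma)}|n_t|^2dt\ge0.01-\iota$.

For (a), Lemma 16 decodes the past at the start of the window with error probability at most $2N^{-3}$. Before conditioning on $J>j$, the posterior probability of a decoding error is a nonnegative martingale. Doob's inequality shows that (a) fails with probability $O(1/N)$. Conditioning at most doubles this.

For (b), consider the future observations up to the end of the window. By Lemma 16 and Pinsker's inequality, their law under any mixture of labels is within total variation $\iota$ of pure noise. Under pure noise, $\Lambda-1$ and $\tilde\Lambda-1$ are therefore martingales with terminal $L^1$ norm at most $2\iota$, and Doob's inequality applies. When all future blocks are present, $\mathbb E\int_{\mathcal I_j}F_t^2dt\le2\iota^2$, and Markov's inequality applies. Transferring both estimates in total variation shows that (b) fails with probability $O(\iota)$.

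For (c), Lemma 16 gives $\sigma\le t_{2j}+\gamma$ and $\int_0^{t_{2j}-\gamma}|n_t|^2dt\le\iota$, except with probability $2\iota+N^{-4}$. If the exit occurs with $\int_0^\sigma|n_t|^2dt\le0.01$, then the martingale part of $\log Z$ exceeds $0.68$ in absolute value by the time its variation is $0.01$. This has probability at most $0.01/0.68^2<0.03$. The claim follows for small $\iota$ and large $N$.

**The bias in the window.** Assume (a)–(c). Take $t\in\mathcal I_j$ with $t<\sigma$ and $F_t\le|n_t|$. Since $A=\sqrt tI$, the equilibrium $a$ satisfies the hypothesis of Lemma 15 with threshold $r/\sqrt t\le\sqrt{E_-}$.

Rescale the posterior to a measure $\nu$ with $\nu(\{x_0\})=1$. Among points with the correct past, label $l>j$ has mass $Z_t\Lambda_t^l$. These points lie at distance exactly $d_l$ from $x_0$, and their mean is within $|n_t|+F_t\le2|n_t|$ of $x_0$. Points with the correct past have total mass at most $4N$, so by (a) the others have mass at most $8/N$.

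Since $\sum_l1/d_l\le2\sqrt{N/E_+}=1/(50\sqrt{E_-})$ and $|n_t|\le\sqrt{E_-}$,

$$|\nu(\nabla\rho(x-x_0))|\le2|n_t|Z_t\tilde\Lambda_t\sum_l\frac1{d_l}+\frac8N\le\frac{0.12\,|n_t|}{\sqrt{E_-}}+\frac8N\le\frac12.$$

Lemma 15 gives $|a-x_0|\le0.24|n_t|+16\sqrt{E_-}/N$.

In block $2j$, the point $x_0$ is zero and $m_t$ equals $\mu_t(J>j)\,n_t$. We have $\mu_t(J>j)\ge1/2$, because $(N-j)Z_t\Lambda_t\ge N/8$. Thus $|a-m_t|\ge|n_t|/4-C\sqrt{\log N}$, and

$$|a-m_t|^2\ge\frac{|n_t|^2-F_t^2}{32}-C\log N.$$

This inequality is trivial when $F_t>|n_t|$, so it holds on all of $\mathcal I_j\cap[0,\sigma)$. Integrating gives

$$\int_{\mathcal I_j}|a-m_t|^2dt\ge\frac{0.01-2\iota}{32}-\frac{C\log N}N\ge10^{-4}.$$

The windows have disjoint interiors. The expected number of $j\le N/2$ for which $J>j$ and (a)–(c) hold is at least $\lfloor N/2\rfloor/4$. Fix codebooks that achieve this expectation. The events do not depend on $r$, the rule or the equilibrium, so $\mathcal E(D)\ge cN$ for all of them. □

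## B.4 Proof of Proposition 9

At an equilibrium, $a-m_t=\mathrm{Cov}_t(w)/\mu_t(w)$. Since $w^2\le w$, Cauchy–Schwarz gives $|a-m_t|^2\le M\|\Sigma_t\|$. Estimating $X$ by $Y_s/s$ shows that $\mathbb E\operatorname{tr}\Sigma_s\le d/s$. By (5),

$$\int_s^{2s}\mathbb E\|\Sigma_t\|\,dt\le(s\,\mathbb E\operatorname{tr}\Sigma_s)^{1/2}\le\sqrt d.$$

The integral over $[0,R^{-2}]$ is at most one, and $CL$ dyadic intervals cover the rest. This proves the first claim.

For the second, let $\mu$ be uniform on $\{\pm1\}^d$. Choose a unit vector $v$ on which the vertices have distinct projections. Take $A=vv^\top+\lambda I$ and $r=\lambda^2$.

The posterior mass of a nonempty proper set of vertices is a nonconstant analytic function of $y$. For almost every input, no such mass equals $1/2$. The vertex $x_0$ with the median projection then satisfies

$$|\mu_t(\operatorname{sign}\langle v,x-x_0\rangle)|<\mu_t(\{x_0\}).$$

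Apply Lemma 15 in the coordinates $Ax$. As $\lambda\to0$, its right side tends to the left side of this display. Hence $|A(a-x_0)|=O(r)$, and so $a\to x_0$. Since $(m_t)_i=\tanh(Y_t)_i$, Fatou's lemma gives

$$\liminf_{\lambda\to0}\mathcal E(D)\ge\frac d2\int_0^2\mathbb E\big(1-|\tanh(Y_t)_1|\big)^2dt\ge cd.\qquad\square$$

## B.5 Proof of Theorem 10

The per-example gradient is $(e_\theta-\zeta)\Phi^\top$, with norm $|e_\theta-\zeta|$. After rescaling, it is exactly the gradient in $\theta$ of the convex $1$-Lipschitz loss $\rho(e_\theta-\zeta)$. Lemma 2 gives privacy conditionally on the auxiliary times and noises, and hence unconditionally.

Put $\zeta_t=W_t/\sqrt t$, $\ell=\log(R^2T)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid Y_t]$. For a noise predictor $e$, define

$$F_t(e)=\mathbb E_t\,\rho(e-\zeta_t),\qquad\mathcal R(e)=\frac1\ell\int_{R^{-2}}^T\mathbb EF_t(e(t,Y_t))\,\frac{dt}t.$$

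Let $D_e$ be the associated denoiser, and let $e_*$ be a measurable pointwise minimizer of $F_t$. The minimizers are exactly the equilibria for $A=\sqrt tI$.

We claim that every predictor with $\mathbb E_t|e-\zeta_t|\le H+2\mathbb E_t|\zeta_t|$ satisfies

$$\mathcal E(D_e)\le CH\ell\big(\mathcal R(e)-\mathcal R(e_*)\big)+CK_0.\tag{8}$$

Suppose first that $\mathbb E_t|\zeta_t|\le2H$. Let $e'$ minimize $F_t(\cdot)+|\cdot-e|^2/(2H)$. Then

$$\nabla F_t(e')=\frac{e-e'}H,\qquad|e-e'|\le H,\qquad|e-e'|^2\le2H\big(F_t(e)-F_t(e_*)\big).$$

In particular, $\mathbb E_t\varphi(|e'-\zeta_t|)\le7H$. At the denoiser value corresponding to $e'$, this gives $M\le7H/r$ and $\sqrt t\,G\le7|e-e'|$. Lemma 6 with $\kappa=1$ and the triangle inequality yield

$$|e-\mathbb E_t\zeta_t|^2\le CH\big(F_t(e)-F_t(e_*)\big)+C\min\{H/r,d^{1/6}\}\,t\,\Gamma_t.$$

By Gaussian concentration and conditional Jensen, the event $\mathbb E_t|\zeta_t|>2H$ has probability at most $e^{-H^2/2}$. On it, $|e-\mathbb E_t\zeta_t|\le3\mathbb E_t|\zeta_t|$. By Cauchy–Schwarz, it contributes at most $Cde^{-H^2/4}\le C$ to the expected squared error. Integrating against $dt/t$ proves (8), since the times below $R^{-2}$ contribute at most one.

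Every $e_\theta$ meets the condition for (8), because $|e_\theta|\le H$. So does $e_*$, because

$$\tfrac12\big(\mathbb E_t|e_*-\zeta_t|-r\big)\le F_t(e_*)\le F_t(0)\le\mathbb E_t|\zeta_t|.$$

Thus $\mathcal E(D_{e_*})\le CK_0$. Since $F_t$ is $(1/r)$-smooth and minimized at $e_*$, every $\theta$ satisfies

$$\ell\big(\mathcal R(e_\theta)-\mathcal R(e_*)\big)\le\frac1{2r}\int_{R^{-2}}^T\mathbb E|e_\theta-e_*|^2\,\frac{dt}t\le\frac2r\big(\mathcal E(D_\theta)+\mathcal E(D_{e_*})\big).\tag{9}$$

Apply (8) to $e_{\hat\theta}$ and take expectations. Bound $\mathbb E\mathcal R(e_{\hat\theta})-\inf_\theta\mathcal R(e_\theta)$ by Lemma 2 with $q=dk$, and bound $\inf_\theta\mathcal R(e_\theta)-\mathcal R(e_*)$ by (9). Together with (1), this gives the stated inequality. If the class contains an equilibrium, the second difference is zero, which gives the final claim. □
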